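# Global Consensus with Input Saturation and Delay: Exact Margins on Normal Digraphs and Unbounded Loss on General Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single integrators that run the standard consensus protocol on a fixed digraph with a spanning tree, through actuators with saturation, a constant delay and first-order lags. Suppose that the agents share the same delay and lags, and that the Laplacian block of each strongly connected component is normal after diagonal scaling. We prove that consensus is then globally asymptotically stable under saturation if and only if it is achieved without saturation. This covers undirected, detailed balanced, circulant and acyclic graphs. In particular, the delay margin $\pi/(2\lambda_{\max})$ of undirected networks remains exact for all saturation levels and initial states.

On general digraphs the equivalence fails, already for three agents. For a common pure delay, the margin valid for all saturation levels lies between $1/(2d_{\max})$ and $\pi/(2d_{\max})$, where $d_{\max}$ is the largest in-degree. Both constants are optimal. Even with equal levels, the saturated margin can be arbitrarily close to the lower bound while the linear margin is arbitrarily many times larger. The convergence results also hold under a distributed event-triggered law without Zeno behavior.

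## 1 INTRODUCTION

Consensus protocols are usually tuned on a linear model. For single integrators with a common input delay $\tau$ on a connected undirected graph, the standard protocol works exactly when $\tau<\pi/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue (Olfati-Saber and Murray, 2004). The linear theory has been extended to digraphs and to distributed or unequal delays (Tian and Liu, 2008; Michiels et al., 2009; Münz et al., 2010).

When actuators saturate, a linear test only describes small disagreements. In the absence of delay this limitation is harmless. Li et al. (2011) show that a spanning tree still gives global consensus. Yi et al. (2017) prove this with a Lyapunov function built from the inputs of the agents, and use it to design an event-triggered law. They name time delays and more general agents as directions for further work. Yang et al. (2014) show that certain linear protocols also survive saturation for neutrally stable discrete-time agents on undirected graphs.

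Less is known when saturation and delay act together. Xiao et al. (2017) give sufficient conditions for sampled-data networks in which the samples are scaled to respect the input bound. Yanumula et al. (2017) use matrix inequalities and limit cycle estimates for second-order agents. Tan et al. (2022) treat high-order discrete-time agents with communication delay. To our knowledge, the basic question has remained unanswered: *does a delayed network that reaches consensus without saturation still do so, from every initial state, with saturation?*

We answer this question for fixed digraphs with a spanning tree and constant delays. There are three main contributions.

1. The answer is yes if the agents have a common delay and common lags and the digraph is componentwise normal (Theorem 2). The saturation levels may differ. This follows from a numerical range criterion that applies to every such digraph, normal or not.
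2. Without normality, and with unequal actuators, global consensus holds if the in-degree times the mean delay of each agent is less than $1/2$ (Theorem 3). For a common pure delay, the largest in-degree determines the margin valid for all levels up to the optimal factor $\pi$ (Theorem 4).
3. In general the answer is no, even with equal levels, and the loss is unbounded (Theorem 5). There are digraphs whose nonzero Laplacian eigenvalues are arbitrarily close to $1$ and whose saturated delay margin is arbitrarily small.

The positive results use multipliers of the classical type of Brockett and Willems (1965) and Zames and Falb (1968). The main observation is that one such multiplier, obtained from the logarithmic derivative of the agent's transfer function, certifies the *entire* complex stability region of the linear protocol. The negative result uses a long directed path which, through arbitrarily weak links, moves all nonzero eigenvalues of a network. Under saturation these links cannot stabilize it globally.

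Section 2 sets up the problem. Sections 3 and 4 contain the positive and negative results, and Section 5 treats event-triggered control. Examples and conclusions follow in Sections 6 and 7.

**Notations:** $\jmath$ is the imaginary unit, $v^*$ is the conjugate transpose, and $\mathbf 1$ is the vector of ones. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$. Signals on $[0,\infty)$ are extended by zero unless stated otherwise. A stable transfer function also denotes its causal convolution operator. We write $F_T(s)=1/(1+Ts)$ for $T\ge0$. The letter $C$ denotes constants that may depend on the solution but not on time.

## 2 PRELIMINARIES

### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be a digraph on $n\ge2$ agents with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ listens to agent $j$ if $a_{ij}>0$. The in-degrees are $d_i=\sum_ja_{ij}$, their maximum is $d_{\max}$, and the Laplacian is $L=\operatorname{diag}(d_i)-(a_{ij})$.

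Throughout, $\mathcal G$ has a directed spanning tree. We order the agents so that $L$ is block upper triangular. The diagonal blocks $L^{1,1},\dots,L^{M,M}$ belong to the strongly connected components, and the last component is the *root*. The following facts are standard (Berman and Plemmons, 1994).

- Zero is a simple eigenvalue of $L$ and of $L^{M,M}$, with eigenvector $\mathbf 1$.
- There is a positive vector $\xi$ with $\xi^\top L^{M,M}=0$ and $\xi^\top\mathbf 1=1$.
- The principal submatrix of $L$ on the non-root agents has an entrywise nonnegative inverse.

Put $\Xi^M=\operatorname{diag}(\xi)$, and choose any positive diagonal matrices $\Xi^m$ for $m<M$. Define the numerical ranges
$$
\begin{aligned}
W_m&=\{v^*\Xi^mL^{m,m}v:\ v^*\Xi^mv=1\},\qquad m<M,\\
W_M&=\{v^*\Xi^ML^{M,M}v:\ v^*\Xi^Mv=1,\ \xi^\top v=0\},
\end{aligned}
$$
where $v$ is complex. These sets are compact. If the root is a single agent, $W_M$ is empty.

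**Definition 1.** The digraph is *componentwise normal* if the scalings can be chosen so that $(\Xi^m)^{1/2}L^{m,m}(\Xi^m)^{-1/2}$ is normal for every $m$.

In this case the spectral theorem shows that $W_m$ is the convex hull of the nonzero eigenvalues of $L^{m,m}$. Examples are undirected graphs, detailed balanced digraphs, acyclic digraphs, and undirected follower networks with a leader. Cayley digraphs of abelian groups, such as directed rings and tori, also qualify.

### 2.2 Multi-Agent Systems with Input Saturation and Delay

Let $\operatorname{sat}_h(v)=\max\{-h,\min\{h,v\}\}$. Agent $i$ has a saturation level $h_i>0$. Its saturated command passes through an actuator $K_i$ of the form
$$
K(s)=\frac{e^{-\tau s}}{\prod_{l=1}^r(1+T_ls)},\qquad \tau\ge0,\quad r\ge0,\quad T_l>0. \tag{1}
$$
This is the Laplace transform of a probability measure with mean $\mu=\tau+\sum_lT_l$, which we call the *mean delay*. Hence
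$$
|K(s)|\le1,\qquad |K(s)-1|\le\mu|s|\qquad(\operatorname{Re}s\ge0). \tag{2}
$$
The network is
$$
\dot x_i=K_iy_i+f_i,\qquad y_i=\operatorname{sat}_{h_i}(u_i+\varepsilon_i),\qquad u=-Lx,\quad\varepsilon=-Le. \tag{3}
$$
Here $f_i$ is the free response of the actuator to its initial data. These consist of arbitrary lag states and a measurable command on $[-\tau,0)$ bounded by $h_i$. Thus $f_i\in L^1\cap L^\infty$, and $x$ and $u$ are Lipschitz.

The signal $e$ is a measurement error. It is *admissible* if $e\in L^1\cap L^\infty$, and it is zero unless mentioned. For a pure delay and $e=0$, the system is
$$
\dot x_i(t)=\operatorname{sat}_{h_i}\Big(\sum_ja_{ij}\big(x_j(t-\tau)-x_i(t-\tau)\big)\Big),\qquad t\ge\tau. \tag{4}
$$
We take $x_i$ scalar. Vector states with componentwise saturation are treated one coordinate at a time.

**Definition 2.** A solution *reaches consensus* if $Lx(t)\to0$. *Global consensus* means that every solution does. It is *stable* if, in addition, $Lx$ and the actuator states remain small whenever their initial data are small enough.

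The *linear network* is (3) without saturation. For a common actuator $K$, let
$$
\Omega=\{\lambda\in\mathbb C:\ s+\lambda K(s)\ne0\text{ whenever }\operatorname{Re}s\ge0\}.
$$
By (2), a zero of $s+\lambda K(s)$ in the closed right half-plane satisfies $|s|\le|\lambda|$. It follows that $\Omega$ is open.

**Lemma 1.** *With a common actuator, the linear network achieves global consensus if and only if all nonzero eigenvalues of $L$ lie in $\Omega$. Its consensus set is then exponentially stable. This condition is necessary for stable global consensus of (3).*

**Proof.** Apart from the stable lag factors, the characteristic function is $\prod_\lambda(s+\lambda K(s))$, taken over the eigenvalues of $L$. The factor with $\lambda=0$ corresponds to a common translation. The first two claims are therefore the usual root criterion for retarded equations (Hale and Verduyn Lunel, 1993). Under stable global consensus, small solutions of (3) never saturate and reach consensus. By scaling, all solutions of the linear network reach consensus. ∎

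For a pure delay it is classical that $\Omega=\{\lambda\ne0:\tau|\lambda|+|\arg\lambda|<\pi/2\}$. The *linear delay margin* is thus
$$
\tau_{\rm lin}=\min_{\lambda\ne0}\frac{\pi/2-|\arg\lambda|}{|\lambda|}, \tag{5}
$$
with the minimum over the nonzero eigenvalues of $L$. For $h=(h_1,\dots,h_n)$, the *saturated delay margin* $\tau_{\rm sat}(h)$ is the supremum of those $\bar\tau$ for which (4) achieves stable global consensus at every $\tau\in(0,\bar\tau)$. Lemma 1 gives $\tau_{\rm sat}(h)\le\tau_{\rm lin}$.

We need two properties of saturation. The case $T=0$ of the next lemma is the Lyapunov function of Yi et al. (2017). The case $T>0$ is an instance of the inequality of Zames and Falb (1968).

**Lemma 2.** *Let $u$ be scalar and Lipschitz on $[0,\infty)$, let $\varepsilon\in L^1\cap L^\infty$, and let $y=\operatorname{sat}_h(u+\varepsilon)$. Denote by $Y$ the Fourier transform of $y$ restricted to $[0,t]$. For each $T\ge0$ and all $t\ge0$,*
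$$
\int_0^ty\,F_T\dot u\ \ge\ \frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big[\jmath\omega F_T(\jmath\omega)\big]\,|Y|^2d\omega-C. \tag{6}
$$

**Proof.** For $T=0$ the frequency integral vanishes. The function $\operatorname{sat}_h(u)\dot u$ is the derivative of $\int_0^u\operatorname{sat}_h\ge0$. Replacing $\operatorname{sat}_h(u)$ by $y$ changes its integral by at most $\|\varepsilon\|_{L^1}\|\dot u\|_{L^\infty}$.

For $T>0$, integration by parts gives
$$
TF_T\dot u=(1-F_T)u-u(0)e^{-t/T}.
$$
Put $w=u+\varepsilon-y$. Then $yw=h|w|$ and $|y|\le h$, so
$$
\int_0^ty\,(1-F_T)w\ \ge\ h\int_0^t|w|-h\int_0^t|F_Tw|\ \ge\ 0.
$$
The terms containing $\varepsilon$ and $u(0)$ are bounded. Hence $T\int_0^tyF_T\dot u\ge\int_0^ty(1-F_T)y-C$. Since $1-F_T(s)=TsF_T(s)$, causality and Parseval's identity give (6). ∎

**Lemma 3.** *Consider a solution of (3) with an admissible error.*

*(i) If $y_i-y_j\in L^2$ for all root agents $i,j$, then $y_i\in L^2$ for all root agents.*

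*(ii) If $y\in L^2$, the solution reaches consensus.*

**Proof.** On the root, $\xi^\top(u+\varepsilon)=0$. Therefore $\min_jy_j\le0\le\max_jy_j$, and so $|y_i|\le\max_jy_j-\min_jy_j$. This proves (i).

For (ii), $|\operatorname{sat}_{h_i}(u_i)-y_i|\le|\varepsilon_i|$. Thus $\operatorname{sat}_{h_i}(u_i)$ is square integrable and Lipschitz, and it tends to zero. ∎

## 3 GLOBAL CONSENSUS WITH INPUT SATURATION AND DELAY

In Sections 3.1 and 3.2 all agents have the same actuator (1), with $\mu>0$. Define
$$
\psi(s)=1+\tau s+\sum_{l=1}^r\frac{T_ls}{1+T_ls},\qquad Z(s)=\frac1{\psi(s)},
$$
and
$$
\Phi(\omega,\lambda)=\operatorname{Re}\big[Z(\jmath\omega)\big(\jmath\omega+\lambda K(\jmath\omega)\big)\big].
$$
The next lemma shows that $Z$ can be used in Lemma 2 and that it loses no part of $\Omega$.

**Lemma 4.**

*(i) $Z=\sum_kc_kF_{S_k}$ is a finite sum with $c_k>0$ and $S_k\ge0$, and at least one $S_k$ is positive.*

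*(ii) For every compact $W\subset\Omega$ there is $\delta>0$ such that $\Phi\ge\delta$ on $\mathbb R\times W$.*

*(iii) $\Omega$ is convex.*

**Proof.** (i) We have
$$
\operatorname{Im}\psi(s)=\Big(\tau+\sum_l\frac{T_l}{|1+T_ls|^2}\Big)\operatorname{Im}s,
$$
and $\psi\ge1$ on $[0,\infty)$. So all zeros of $\psi$ are real and negative. At each of them $\psi'>0$. Thus $Z$ has simple negative poles with positive residues. It is nonconstant and $0\le Z(\infty)<\infty$, so its partial fraction expansion has the stated form.

(ii) Let $H(s)=s/K(s)$. Then $H'=\psi/K$, and therefore
$$
Z(s)\big(s+\lambda K(s)\big)=\frac{H(s)+\lambda}{H'(s)}. \tag{7}
$$
Fix $\lambda\in\Omega$. Replace $e^{-\tau s}$ in (1) by $(1+\tau s/\nu)^{-\nu}$, and call the result $K_\nu$. Then $H_\nu=s/K_\nu$ is a polynomial, and $H_\nu\to H$ locally uniformly.

Since $|K_\nu|\le1$ in the closed right half-plane, any zero of $H_\nu+\lambda$ there lies in the compact half-disc $|s|\le|\lambda|$. The function $H+\lambda$ has no zero in this half-disc. For large $\nu$, all roots $\zeta$ of $H_\nu+\lambda$ therefore have negative real parts. As in the proof of the Gauss–Lucas theorem,
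$$
\operatorname{Re}\frac{H_\nu'(\jmath\omega)}{H_\nu(\jmath\omega)+\lambda}=\sum_\zeta\operatorname{Re}\frac1{\jmath\omega-\zeta}>0.
$$
Neither $H'$ nor $H+\lambda$ vanishes on the imaginary axis. Letting $\nu\to\infty$ and using (7), we get $\Phi(\omega,\lambda)\ge0$.

For fixed $\omega$, the function $\Phi(\omega,\cdot)$ is real-affine and nonconstant. It is nonnegative on the open set $\Omega$, so it is positive there.

As $|\omega|\to\infty$, we have $Z(\jmath\omega)K(\jmath\omega)\to0$, because $\tau>0$ or $r\ge1$. Hence $\Phi(\omega,\lambda)\to\sum_{S_k>0}c_k/S_k>0$, uniformly on $W$. Compactness gives (ii).

(iii) Let $\lambda$ be a convex combination of two points of $\Omega$. By (ii), $\inf_\omega\Phi(\omega,\lambda)>0$. The real part of (7) is harmonic in the right half-plane. It is bounded below there, since $\operatorname{Re}(sZ)\ge0$ and $|ZK|\le1$. By the minimum principle for a half-plane it is positive. Thus $\lambda\in\Omega$. ∎

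### 3.1 Strongly Connected Digraphs

Here $M=1$, and we write $\Xi=\operatorname{diag}(\xi)$ and $W=W_1$.

**Theorem 1.** *Suppose that $\mathcal G$ is strongly connected, the agents have a common actuator with $\mu>0$, and $W\subset\Omega$. Then, for all saturation levels and admissible errors, every solution of (3) satisfies $y\in L^2$ and reaches consensus.*

**Proof.** We have
$$
\dot u=-BKy+g, \tag{8}
$$
with $B=L$ and $g=-Lf$. Apply Lemma 2 to agent $i$ with $T=S_k$, multiply by $c_k\Xi_{ii}$, and sum over $i$ and $k$. Let $Y$ be the Fourier transform of the vector $y$ restricted to $[0,t]$. Substituting (8) and using causality and Parseval's identity, we obtain
$$
\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\Big\{Z(\jmath\omega)\big[\jmath\omega\,Y^*\Xi Y+K(\jmath\omega)\,Y^*\Xi BY\big]\Big\}d\omega
\le C+\int_0^ty^\top\Xi Zg. \tag{9}
$$
The right side is bounded, because $y$ is bounded and $Zg\in L^1$.

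Put $Y_\perp=Y-(\xi^\top Y)\mathbf 1$. From $L\mathbf 1=0$ and $\xi^\top L=0$,
$$
Y^*\Xi LY=Y_\perp^*\Xi LY_\perp=\lambda(\omega)\,Y_\perp^*\Xi Y_\perp\qquad\text{for some }\lambda(\omega)\in W.
$$
Also $Y^*\Xi Y\ge Y_\perp^*\Xi Y_\perp$ and $\operatorname{Re}[\jmath\omega Z(\jmath\omega)]\ge0$. By Lemma 4, the integrand on the left of (9) is therefore at least
$$
\Phi(\omega,\lambda(\omega))\,Y_\perp^*\Xi Y_\perp\ \ge\ \delta\,Y_\perp^*\Xi Y_\perp.
$$
Letting $t\to\infty$ gives $y-(\xi^\top y)\mathbf 1\in L^2$. Lemma 3 completes the proof. ∎

### 3.2 Digraphs Having a Spanning Tree

Our first main result is the following.

**Theorem 2.** *Suppose that $\mathcal G$ has a spanning tree and the agents have a common actuator with $\mu>0$. Let the saturation levels be arbitrary.*

*(i) If $W_m\subset\Omega$ for all $m$, for some choice of scalings, then every solution of (3) with an admissible error reaches consensus.*

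*(ii) If $\mathcal G$ is componentwise normal, the following are equivalent:*

- *(a) the linear network achieves global consensus;*
- *(b) all nonzero eigenvalues of $L$ lie in $\Omega$;*
- *(c) the saturated network achieves stable global consensus.*

*When these conditions hold, so does the hypothesis of (i).*

**Proof.** (i) Let $y^m$ collect the commands of component $m$. We show that $y^m\in L^2$ by descending induction. For $m=M$ this is Theorem 1, unless the root is a single agent, in which case $y^M=0$.

For $m<M$, the component satisfies (8) with $B=L^{m,m}$ and
$$
g=-\sum_{q>m}L^{m,q}Ky^q-(Lf)^m\in L^2.
$$
Inequality (9) holds with $\Xi=\Xi^m$. Since $W_m\subset\Omega$, Lemma 4 and the Cauchy–Schwarz inequality give $\delta I_t\le C+C\sqrt{I_t}$, where $I_t=\int_0^t(y^m)^\top\Xi^my^m$. Thus $I_t$ is bounded. Now apply Lemma 3(ii).

(ii) Lemma 1 gives (a)$\Leftrightarrow$(b) and (c)$\Rightarrow$(b). Assume (b). Each $W_m$ is the convex hull of some nonzero eigenvalues of $L$, so $W_m\subset\Omega$ by Lemma 4(iii). Part (i) gives global consensus. It is stable because the saturated and linear networks coincide near the consensus set. ∎

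**Corollary 1.** *On a componentwise normal digraph with a spanning tree, $\tau_{\rm sat}(h)=\tau_{\rm lin}$ for every $h$. On a connected undirected graph, (4) with $\tau>0$ achieves stable global consensus if and only if $\tau<\pi/(2\lambda_{\max})$.*

**Remark 1.** Numerical ranges are a familiar tool for linear delayed networks (Münz et al., 2010). Here they give a global nonlinear statement with the same region $\Omega$. A Popov multiplier $1+qs$ cannot do this. For nonreal $\lambda$, the real part of $(1+q\jmath\omega)(1+\lambda K(\jmath\omega)/(\jmath\omega))$ is unbounded below near $\omega=0$.

### 3.3 Agents with Different Actuators

The next condition needs neither normality nor equal actuators, and each agent can check it alone. Conditions of this type are known for linear vehicle strings (Chandler et al., 1958) and linear networks (Tian and Liu, 2008).

**Theorem 3.** *Suppose that $\mathcal G$ has a spanning tree and agent $i$ has an actuator of the form (1) with mean delay $\mu_i$. If*
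$$
2d_i\mu_i<1\qquad\text{for all }i,
$$
*then (3) achieves stable global consensus for all saturation levels. Every solution with an admissible error also reaches consensus.*

**Proof.** Fix $t$. Let $\tilde y_i$ be the restriction of $y_i$ to $[0,t]$, and put $v_i=K_i\tilde y_i$ and $E_i=\|v_i\|^2$.

Consider an agent with $d_i>0$. Choose $T>\mu_i$ with $2d_iT<1$. Set
$$
\bar v_i=\frac1{d_i}\sum_ja_{ij}v_j,\qquad\Delta_i=\bar v_i-v_i.
$$
Let $z_i\in L^2(\mathbb R)$ be the image of $\tilde y_i$ under the adjoint of $F_T$, so that $\tilde y_i=z_i-T\dot z_i$. By (2), $|K_i(\jmath\omega)(1-\jmath\omega T)-1|\le2T|\omega|$. Hence
$$
\|v_i-z_i\|\le2T\|\dot z_i\|,\qquad\|v_i-\tilde y_i\|\le3T\|\dot z_i\|. \tag{10}
$$
On $[0,t]$ we have $\dot u_i=d_i\Delta_i-(Lf)_i$. Lemma 2 therefore gives
$$
T\|\dot z_i\|^2\le d_i\langle z_i,\Delta_i\rangle+C.
$$
Now use (10), the identity $2\langle v_i,\Delta_i\rangle=\|\bar v_i\|^2-E_i-\|\Delta_i\|^2$, and the convexity bound $d_i\|\bar v_i\|^2\le\sum_ja_{ij}E_j$. This yields
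$$
T\|\dot z_i\|^2-2d_iT\|\dot z_i\|\|\Delta_i\|+\frac{d_i}2\|\Delta_i\|^2\le-\frac12(LE)_i+C.
$$
The quadratic form on the left is positive definite because $2d_iT<1$. For some $\delta>0$ independent of $t$, it follows that
$$
(LE)_i+\delta\big(\|\dot z_i\|^2+\|\Delta_i\|^2\big)\le C. \tag{11}
$$

If the root is a single agent, its command is zero. Otherwise, sum (11) over the root with weights $\xi_i$. The terms $(LE)_i$ cancel, so $\|\dot z_i\|$ and $\|\Delta_i\|$ are bounded there. Since $d_i\Delta_i=-(Lv)_i$, (10) gives $L^{M,M}y^M\in L^2$. The differences of the root commands are thus in $L^2$, and Lemma 3(i) gives $y^M\in L^2$.

In both cases $E$ is bounded on the root. The non-root submatrix of $L$ has a nonnegative inverse, so (11) bounds all remaining $E_i$. It then bounds all $\|\dot z_i\|$. By (10), $y\in L^2$, and Lemma 3(ii) gives consensus.

For stability, let $\operatorname{Re}s\ge0$ and $s\ne0$. By (2),
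$$
|s+d_iK_i(s)|^2-d_i^2|K_i(s)|^2\ge(1-2d_i\mu_i)|s|^2>0.
$$
Thus $sI+\operatorname{diag}(K_i(s))L$ is strictly diagonally dominant. Its determinant has a simple zero at $s=0$, since the derivative there is the sum of the principal minors of $L$ of order $n-1$. This zero corresponds to a common translation. The consensus set of the linear network is therefore exponentially stable, which gives local stability of (3). ∎

## 4 LOSS OF DELAY MARGIN ON GENERAL DIGRAPHS

In this section the actuator is a common pure delay $\tau>0$. We first show that weak saturated influence cannot globally stabilize an unstable group of agents.

**Lemma 5.** *Let $B$ be a real square matrix such that $\det(sI+Be^{-\tau s})$ has no imaginary zero and has a zero with positive real part. There is $\Gamma>0$, depending only on $B$ and $\tau$, with the following property.*

*Suppose that $B$ is the principal submatrix of $L$ on a set $S$ of agents, that the linear network achieves global consensus, and that*
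$$
\Gamma\eta<\min_{i\in S}h_i,\qquad\text{where }\ \eta=\max_{i\in S}\sum_{j\notin S,\ d_j>0}a_{ij}h_j. \tag{12}
$$
*Then some solution of the saturated network does not reach consensus.*

**Proof.** The function $\omega\mapsto(\jmath\omega I+Be^{-\jmath\omega\tau})^{-1}$ is smooth, and it and all its derivatives are $O(1/|\omega|)$. In particular, it and its first derivative are in $L^2$. It is therefore the Fourier transform of a function $G\in L^1(\mathbb R)$. Consider the equation
$$
\dot v(t)=-Bv(t-\tau)+g(t),\qquad t\in\mathbb R, \tag{13}
$$
with $g$ bounded. Taking Fourier transforms of tempered distributions shows that its only bounded solution is $G*g$. Hence, for some $\Gamma$, every bounded solution satisfies $\sup_t|v|_\infty\le\Gamma\sup_t|g|_\infty$.

The unstable zero $s_0$ gives a solution $\phi(t)=\operatorname{Re}(e^{s_0t}v_0)$ of (13) with $g=0$ and $\phi(0)\ne0$. It is bounded for $t\le0$.

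For $\theta\ge0$, start the network with $x_S(0)=-\theta B^{-1}\phi(0)$. On $[-\tau,0)$, give agent $i\in S$ the command $\operatorname{sat}_{h_i}(\theta\phi_i)$. Let all other initial data be zero. Then $u_S(0)=\theta\phi(0)$. Extend $u_S$ to negative times by $\theta\phi$, and put
$$
m(\theta)=\sup_{t\in\mathbb R}|u_S(t)|_\infty,\qquad h_S=\min_{i\in S}h_i.
$$

If $m(\theta)\le h_S$, no agent of $S$ ever saturates. Then $u_S$ solves (13), with $g=0$ for $t<0$ and $g_i(t)=\sum_{j\notin S}a_{ij}y_j(t-\tau)$ for $t\ge0$. An agent $j\notin S$ with $d_j=0$ has zero command, so $|g|_\infty\le\eta$. This gives $m(\theta)\le\Gamma\eta$. Thus $m$ takes no value in the nonempty interval $(\Gamma\eta,h_S]$.

Suppose that every solution reaches consensus. Then $m$ is finite and continuous. Indeed, the solution for a given $\theta$ eventually enters an arbitrarily small neighborhood of the consensus set. Solutions for nearby parameters are close to it up to that time, and remain small afterwards by Lemma 1. But $m(0)=0$ and $m(\theta)\ge\theta|\phi(0)|_\infty$. This contradicts the intermediate value theorem. ∎

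### 4.1 Arbitrary Saturation Levels

**Theorem 4.** *For every digraph with a spanning tree,*
$$
\frac1{2d_{\max}}\ \le\ \inf_h\tau_{\rm sat}(h)\ \le\ \frac{\pi}{2d_{\max}},
$$
*where the infimum is over all vectors of positive levels. Neither constant can be improved.*

**Proof.** The lower bound follows from Theorem 3.

For the upper bound, let $d_i=d_{\max}$ and $\pi/2<d_i\tau<5\pi/2$. Then $s+d_ie^{-\tau s}$ has no imaginary zero and has a zero with positive real part. If the linear network fails at this delay, Lemma 1 applies. Otherwise use Lemma 5 with $S=\{i\}$, $h_i=1$, and all other levels small. In both cases $\tau_{\rm sat}(h)\le\tau$ for some $h$.

On an acyclic digraph the eigenvalues of $L$ are the in-degrees. By Corollary 1 the upper bound is attained. On the directed ring with $n$ agents and unit weights, the eigenvalues are $1-e^{2\pi\jmath k/n}$. Corollary 1 and (5) give
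$$
\tau_{\rm sat}(h)=\tau_{\rm lin}=\frac{\pi/n}{2\sin(\pi/n)}, \tag{14}
$$
which tends to $1/2$. ∎

### 4.2 Equal Saturation Levels

One might expect a large linear margin to improve the lower bound, at least when the levels are equal. Our second main result shows that it does not.

**Theorem 5.** *Let $\tau>1/2$. For every sufficiently small $c>0$ and every $\delta>0$, there is a digraph with a spanning tree and $d_{\max}=1$ such that:*

*(i) all nonzero eigenvalues of $L$ lie within distance $\delta$ of $c$;*

*(ii) for every common saturation level, the saturated network with delay $\tau$ has a solution that does not reach consensus.*

*In particular, $\tau_{\rm lin}$ can be arbitrarily large while $d_{\max}=1$ and $\tau_{\rm sat}(\mathbf 1)\le\tau$.*

The proof is in Appendix A. It starts from a directed ring attached to a leader, which is unstable at delay $\tau$. A long directed path follows the ring and reports back to it through links of very small total weight. The weights can be chosen to move every nonzero eigenvalue close to $c$. The linear network is then stable, and Lemma 5 shows that the saturated network is not globally convergent.

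**Corollary 2.** *For every $\epsilon>0$ there is a digraph with a spanning tree whose nonzero Laplacian eigenvalues lie within $\epsilon$ of $1$, and for which $\tau_{\rm sat}(\mathbf 1)<\epsilon$.*

**Proof.** Use Theorem 5 with $\tau=1$, a small $c<\epsilon$, and $\delta=c\epsilon$. If $x(t)$ solves (4), then $c\,x(t/c)$ solves it with Laplacian $L/c$, delay $c$, and the same levels. ∎

**Remark 2.** For the digraphs of Theorem 5, $I-L$ is a stochastic matrix with a zero diagonal entry and all eigenvalues within $c+\delta$ of $1$. Drnovšek (2013) gives dimension-dependent lower bounds on the diameter of the spectrum of such matrices. Theorem 5 shows that no positive bound independent of the dimension exists.

The construction may need very many agents, and we give no bound on their number. A strict loss already occurs with three agents. This is the smallest possible number, since every two-agent digraph with a spanning tree is componentwise normal.

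**Proposition 1.** *The directed cycle with $a_{13}=4$ and $a_{21}=a_{32}=1$ has $\tau_{\rm lin}=\pi/6$. With $h=\mathbf 1$, system (4) has a periodic solution that does not reach consensus for some $\tau\in(0,\pi/6)$.*

The proof is in Appendix B.

## 5 EVENT-TRIGGERED CONTROL WITH INPUT SATURATION AND DELAY

We now use the triggering rule of Yi et al. (2017). Agent $i$ broadcasts its state at times $0=t^i_1<t^i_2<\cdots$, and $\hat x_i(t)$ is its latest broadcast value. Given $\alpha_i,\beta_i>0$, the commands and triggering times are
$$
\begin{aligned}
y_i&=\operatorname{sat}_{h_i}\big(-(L\hat x)_i\big),\\
t^i_{k+1}&=\inf\big\{t>t^i_k:\ |x_i(t^i_k)-x_i(t)|^2>\alpha_ie^{-\beta_it}\big\}.
\end{aligned} \tag{15}
$$

**Theorem 6.** *Suppose that the hypotheses of Theorem 2(i) or of Theorem 3 hold. Then, for all $\alpha_i,\beta_i>0$ and all saturation levels, the law (15) has no Zeno behavior and achieves global consensus. In particular, on a componentwise normal digraph it does so for every common pure delay $\tau\in(0,\tau_{\rm lin})$.*

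**Proof.** The speed of agent $i$ is at most $V_i=h_i+\|f_i\|_{L^\infty}$. As in the delay-free argument of Yi et al. (2017), consecutive triggering times in $[0,t]$ are therefore separated by at least $\sqrt{\alpha_i}\,e^{-\beta_it/2}/V_i$. So they cannot accumulate, and the solution exists for all time.

The error $e=\hat x-x$ satisfies $|e_i(t)|\le\sqrt{\alpha_i}\,e^{-\beta_it/2}$, and is thus admissible. Theorem 2(i) or Theorem 3 gives consensus. ∎

## 6 EXAMPLES

The following values come directly from the theorems.

*Directed ring.* For four agents with unit weights, (14) gives the exact margin $\pi/(4\sqrt2)\approx0.555$. It holds for all saturation levels. The event-triggered law converges at every smaller delay.

*Actuator lag.* Let $T\ddot x_i+\dot x_i=\operatorname{sat}_{h_i}(u_i)$ with $T>0$. Here $\Omega=\{\lambda:T(\operatorname{Im}\lambda)^2<\operatorname{Re}\lambda\}$. On a componentwise normal digraph, stable global consensus holds exactly when every nonzero eigenvalue satisfies this inequality.

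*The seven-agent network of Yi et al. (2017).* Its in-degrees range from $2.6$ to $15.7$. By Theorem 4, the margin valid for all levels lies between $0.0318$ and $0.1001$. Theorem 3 also allows unequal delays. For instance, the agent with in-degree $2.6$ may have delay $0.19$ while all others have delay $0.03$.

## 7 CONCLUSION

On componentwise normal digraphs with a common actuator, the linear eigenvalue test decides stable global consensus under saturation. On general digraphs, saturation can reduce the delay margin by an arbitrarily large factor, and the margin valid for all levels is set by the largest in-degree up to a factor $\pi$. The convergence results carry over to event-triggered communication. An exact formula for the saturated margin of an individual non-normal digraph remains open, as does the growth of the worst loss with the number of agents.

## A Proof of Theorem 5

**The ring.** Take a leader, which listens to nobody, and agents $1,\dots,q$ on a directed ring. Each ring agent listens to its predecessor with weight $\rho\in(0,1)$ and to the leader with weight $1-\rho$. The principal submatrix $B$ of the ring has eigenvalues $1-\rho e^{2\pi\jmath k/q}$.

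Since $\tau>1/2$, (14) allows us to fix $q$ so that, at $\rho=1$, a nonzero eigenvalue satisfies $\tau|\lambda|+|\arg\lambda|>\pi/2$. This remains true for $\rho$ near $1$.

An imaginary zero of $\det(sI+Be^{-\tau s})$ requires an eigenvalue on the arc $\{-\jmath\omega e^{\jmath\omega\tau}:|\omega|\le2\}$. This analytic arc lies in no line, so it meets each line in finitely many points. Each eigenvalue moves along a line as $\rho$ varies. We can therefore fix $\rho<1$ such that $B$ satisfies the assumptions of Lemma 5. Let $\Gamma$ be the constant of that lemma, and fix
$$
0<\eta_0<\min\{1-\rho,\,1/\Gamma\},\qquad 0<c<\min\{1-\rho,\,1/\tau\}.
$$
Then $c\in\Omega$. Decrease $\delta$, if necessary, so that the closed disc of radius $\delta$ about $c$ lies in $\Omega$.

**The path.** Attach a directed path of $N$ agents to ring agent $q$. The $k$th path agent listens only to its predecessor, with weight $b_k\in(0,1]$. The last of these weights is always $b_N=c$.

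Ring agent $1$ listens to the $k$th path agent with weight $w_k>0$. Its weight on the leader is reduced by $w_\Sigma=\sum_kw_k$. As long as $w_\Sigma<\eta_0$, all weights are nonnegative, the leader is the root, $d_{\max}=1$, and $B$ is unchanged.

Let $\chi(s)=\det(sI+L)/s$. Its roots are the negatives of the nonzero eigenvalues of $L$. Every directed cycle passes through agent $1$, so expansion of the determinant gives
$$
\chi(s)=P(s)\prod_{k=1}^N(s+b_k)-\sum_{k=1}^N\kappa_k\prod_{l>k}(s+b_l), \tag{A.1}
$$
where $P(s)=(s+1)^q-\rho^q$ and $\kappa_k=\rho^{q-1}b_1\cdots b_kw_k$. Choosing positive $w_k$ is equivalent to choosing positive $\kappa_k$. Moreover,
$$
\frac{\chi(0)}{b_1\cdots b_N}=P(0)-\rho^{q-1}w_\Sigma. \tag{A.2}
$$

For $b\in(c,1]$, let $D_b=\{s:|s+b|<b-c\}$. The next lemma moves roots from $D_b$ to a small neighborhood of its center. It adapts the pole-shifting step of Runge's theorem. Positivity comes from the expansion of a slow exponential stage into faster stages, which is familiar from phase-type distributions (Cumani, 1982).

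**Lemma 6.** *Suppose that $\chi(s)=(s-s_*)\chi_0(s)$, where $s_*$ is real and all roots of $\chi_0$ lie in $D_b$. Let $\epsilon>0$. One can insert path agents of weight $b$ just before the last agent, and choose positive feedback weights, so that:*

- *the new polynomial is $(s-s_*)\tilde\chi_0(s)$, where all roots of $\tilde\chi_0$ lie within $\epsilon$ of $-b$;*
- *$w_\Sigma$ changes by less than $\epsilon$.*

**Proof.** Put $R=b-c$, $z=R/(s+b)$ and $m=\deg\chi_0$. Then
$$
\chi_0(s)=(s+b)^mp(z),
$$
where $p$ is a real polynomial with $p(0)=1$ and no zero in $|z|\le1$.

For a power series, let $|\cdot|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and $|\log p|_1<\infty$. Let $g$ be a Taylor polynomial of $\log p$ of order at least $m+1$. Let $\tilde p$ be the Taylor polynomial of $e^g$ of order $m+\nu$, with $\nu\ge1$. The function $e^g$ is entire and has no zeros. By taking first the order of $g$ and then $\nu$ large, we can arrange that:

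- $p-\tilde p$ is divisible by $z^{m+2}$;
- $|p-\tilde p|_1$ is as small as we wish;
- $\tilde p$ has no zero in $|z|\le R/\epsilon$.

Define $\tilde\chi_0(s)=(s+b)^{m+\nu}\tilde p(z)$. This is a monic polynomial whose roots lie within $\epsilon$ of $-b$. For $\tilde\chi=(s-s_*)\tilde\chi_0$ we have
$$
\tilde\chi(s)=(s+b)^\nu\big[\chi(s)-E(z)\big], \tag{A.3}
$$
where
$$
E(z)=R^mz^{-m-1}\big(R-(b+s_*)z\big)\big(p(z)-\tilde p(z)\big)=\sum_{k=1}^\nu E_kz^k.
$$
The norm $|E|_1$ is at most a fixed multiple of $|p-\tilde p|_1$. Make it less than $\kappa_N$. Then
$$
\gamma_k=\kappa_N+E_1+\dots+E_k>0,\qquad k=0,\dots,\nu,
$$
and
$$
\kappa_N+E(z)=(1-z)\sum_{k=0}^{\nu-1}\gamma_kz^k+\gamma_\nu z^\nu.
$$
Write (A.1) as $\chi=(s+c)Q-\kappa_N$. Since $1-z=(s+c)/(s+b)$, equation (A.3) becomes
$$
\tilde\chi=(s+c)(s+b)^\nu Q-(s+c)\sum_{k=0}^{\nu-1}\gamma_kR^k(s+b)^{\nu-1-k}-\gamma_\nu R^\nu.
$$
This is (A.1) for the path with $\nu$ inserted agents. The coefficients $\kappa_1,\dots,\kappa_{N-1}$ are unchanged. The inserted agents have coefficients $\gamma_0,\gamma_1R,\dots,\gamma_{\nu-1}R^{\nu-1}$, and the last agent has $\gamma_\nu R^\nu$. All are positive.

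By (A.2) and (A.3), $w_\Sigma$ changes by $E(R/b)/(\rho^{q-1}b_1\cdots b_N)$, where the product refers to the old path. Since $|E(R/b)|\le|E|_1$, this change can be made smaller than $\epsilon$. ∎

**Moving the spectrum.** Start with $N=1$, so that $\chi=(s+c)P-\kappa_1$. The roots of $P$ satisfy $|s+1|=\rho<1-c$. For sufficiently small $w_1<\eta_0/2$, the polynomial $\chi$ therefore has a real root $s_*$ within $\delta$ of $-c$, and its other roots lie in $D_1$.

Put $b^{(l)}=c+(3/4)^l(1-c)$, and choose $J$ with $b^{(J)}-c<\delta/2$. The center of $D_{b^{(l)}}$ lies in $D_{b^{(l+1)}}$, because
$$
b^{(l)}-b^{(l+1)}=\tfrac14\big(b^{(l)}-c\big)<\tfrac34\big(b^{(l)}-c\big)=b^{(l+1)}-c.
$$
Apply Lemma 6 successively with $b=b^{(0)},\dots,b^{(J)}$. At each step take $\epsilon<\min\{\delta/2,\ \eta_0/(2J+2)\}$, and small enough that the moved roots lie in the next disc.

At the end, all roots of $\chi$ are within $\delta$ of $-c$, and $w_\Sigma<\eta_0$. This proves (i). By the choice of $\delta$, the linear network achieves global consensus at delay $\tau$.

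Let $S$ be the ring and let all levels equal $h_0$. The leader has in-degree zero, so $\eta=w_\Sigma h_0$ in (12). Thus $\Gamma\eta<h_0$, and Lemma 5 gives (ii).

Finally, (5) shows that $\tau_{\rm lin}\to\pi/(2c)$ as $\delta\to0$, and $c$ can be arbitrarily small. ∎

## B Proof of Proposition 1

We have $\det(\zeta I+L)=\zeta(\zeta+3)^2$, so $\tau_{\rm lin}=\pi/6$.

We look for a solution that is $2\pi$-periodic in $\theta=\omega t$, has only odd harmonics, and saturates only at agent $1$. Put $w=u_1-y_1$ and $\zeta_k=\jmath k\omega e^{\jmath k\omega\tau}$. Denote the $k$th Fourier coefficient by a superscript $[k]$. The dynamics are $\zeta_kx_i^{[k]}=y_i^{[k]}$. With $y_2=u_2$ and $y_3=u_3$, they reduce to
$$
u_2^{[k]}=\frac{y_1^{[k]}}{\zeta_k+1},\qquad
u_3^{[k]}=\frac{y_1^{[k]}}{(\zeta_k+1)^2},\qquad
u_1^{[k]}=-\frac{4(\zeta_k+2)}{(\zeta_k+1)^2}\,y_1^{[k]}. \tag{B.1}
$$
For $\omega$ near $3$ and $|k|\ge3$, the last equation is equivalent to
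$$
u_1^{[k]}=\frac{4(\zeta_k+2)}{(\zeta_k+3)^2}\,w^{[k]}. \tag{B.2}
$$
The factor in (B.2) is $O(1/|k|)$, uniformly in $\tau$, because $|\zeta_k|=|k|\omega$.

For small $\epsilon>0$, let $\mathcal B$ be the set of continuous real $2\pi$-periodic functions $v$ that have only odd harmonics $|k|\ge3$ and satisfy $\sup|v|\le\epsilon/2$. This set is closed and convex. Given $v\in\mathcal B$, put
$$
u_1=(1+\epsilon)\cos\theta+v,\qquad y_1=\operatorname{sat}_1(u_1),\qquad w=u_1-y_1.
$$
All estimates below are uniform on $\mathcal B$ as $\epsilon\to0$.

The function $w$ has only odd harmonics, and $w(0)>0$. It is $O(\epsilon)$, is supported within $O(\sqrt\epsilon)$ of the multiples of $\pi$, and has the sign of $\cos\theta$ there. Hence $\|w\|_{L^2(0,2\pi)}=O(\epsilon^{5/4})$.

Define $\kappa=y_1^{[1]}/u_1^{[1]}$. Then $1-\kappa=2w^{[1]}/(1+\epsilon)$ is nonzero, tends to zero, and has argument $O(\sqrt\epsilon)$. For $k=1$, the last equation of (B.1) reads
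$$
(\zeta_1+1)^2+4\kappa(\zeta_1+2)=0.
$$
It is solved by $\zeta_1=-\lambda$, where
$$
\lambda=1+2\kappa-2\jmath\sqrt{\kappa(1-\kappa)}
$$
with the principal square root. We realize this value by choosing
$$
\omega=|\lambda|,\qquad\tau=\frac{\pi/2+\arg\lambda}{|\lambda|}.
$$
Both depend continuously on $v$. With $\varrho=|1-\kappa|^{1/2}>0$, we have $\lambda=3-2\jmath\varrho+o(\varrho)$. Therefore
$$
\omega=3+o(\varrho),\qquad\tau=\frac\pi6-\frac{2\varrho}9+o(\varrho)<\frac\pi6.
$$

Let $\mathcal Tv$ be the function whose odd coefficients for $|k|\ge3$ are the right sides of (B.2), and whose other coefficients vanish. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\sup|\mathcal Tv|+\|(\mathcal Tv)'\|_{L^2(0,2\pi)}=O(\epsilon^{5/4}).
$$
For small $\epsilon$, the map $\mathcal T$ therefore sends $\mathcal B$ into a relatively compact subset of itself. It is continuous, since each coefficient is continuous in $v$ and the series converges uniformly on $\mathcal B$. Schauder's theorem gives a fixed point.

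At this fixed point the last equation of (B.1) holds for every odd $k$. Define $u_2$ and $u_3$ by the first two equations. We have $\zeta_1\to-3$, and the higher harmonics of $y_1$ tend to zero in $L^2$. Thus $\sup|u_2|=1/2+o(1)$ and $\sup|u_3|=1/4+o(1)$, so agents $2$ and $3$ do not saturate.

Setting $x_i^{[k]}=y_i^{[k]}/\zeta_k$ for odd $k$ now gives a periodic solution of (4). It has $u_1\not\equiv0$, and its delay is less than $\pi/6$. ∎
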